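# A Convexity Proof of the Logarithmic Bayes Risk of the Greedy Policy in a Structured Bandit Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the bandit problem of Mersereau, Rusmevichientong, and Tsitsiklis, in which every mean reward is a known affine function of one unknown scalar. They proved that the $T$-period Bayes risk of a greedy policy is $O(\log T)$, uniformly in the number of arms, and that this order cannot be improved. We give a short, self-contained proof of both statements. The upper bound follows in one line from two elementary lemmas on convex functions, with no concentration inequality. The lower bound is a single computation with a normal prior. The proof gives explicit constants, and shows that exponential tails can be replaced by a common square-integrable tail bound. The accompanying regret bounds follow from the same arguments.**

***Index Terms*—Bayes risk, convex order, greedy policy, multiarmed bandit.**

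## I. Introduction

In a multiarmed bandit problem, information usually has a price, because the only way to learn about an arm is to play it. The situation changes when one unknown scalar determines all of the mean rewards. Any play can then inform us about every arm, and deliberate exploration may be unnecessary. Mersereau, Rusmevichientong, and Tsitsiklis [1] made this precise by showing that a greedy policy has logarithmic Bayes risk, however many arms there are. Our purpose is to give a simpler proof of their theorem.

The model is that of [1]. There are $m$ arms, and arm $\ell$, if played in period $t$, pays

$$X_\ell^t=L_\ell(Z)+E_\ell^t,\qquad L_\ell(z)=\eta_\ell+u_\ell z. \tag{1}$$

The coefficients $\eta_\ell$ and $u_\ell$ are known, and the random variable $Z$ is unobserved. The errors $E_\ell^t$ have mean zero and are independent of one another and of $Z$. Their distribution may depend on $\ell$, but not on $t$.

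A *policy* $\Psi$ chooses the arm $J_t$ as a function of the history $H_{t-1}$ of earlier choices and rewards. (Independent randomization can be handled by conditioning on it.) Let

$$g(z)=\max_\ell L_\ell(z),\qquad R_t=g(Z)-L_{J_t}(Z).$$

We say that arm $j$ is *best at $y$* if $L_j(y)=g(y)$. The cumulative regret and Bayes risk are

$$\mathrm{Regret}(z,T,\Psi)=\sum_{t=1}^T\mathsf E[R_t\mid Z=z],\qquad \mathrm{Risk}(T,\Psi)=\sum_{t=1}^T\mathsf E[R_t].$$

### A. Related Literature

The proof of the risk upper bound in [1] has three stages. A martingale Chernoff argument, with separate regimes for small and large deviations, controls the estimation error. The instantaneous regret is then bounded using the measure whose distribution function is the derivative of $g$. Finally, the resulting expression is split into four integrals, each of order $1/t$. The lower bounds on risk and regret use two different priors, together with an argument that greedy play is optimal in the example.

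Later work has mainly varied the model. Rusmevichientong and Tsitsiklis [2] treat a vector parameter, for which the risk can be of order $\sqrt T$. Atan, Tekin, and van der Schaar [3] allow nonlinear mean rewards and also obtain a logarithmic risk bound. They too work through deviation probabilities, but they assume bounded rewards, and their regret bounds depend on the number of arms. Slivkins, Xu, and Zuo [4] characterize the finite reward structures on which greedy play has sublinear regret. We know of no later proof of the risk bound of [1] in its full generality, so the original proof is our point of comparison.

Several of our ingredients are borrowed. From [1] we retain the convex function $g$, the domination of the errors by a shifted exponential variable, and the two-arm example. The use of one normal prior to bound both risk and regret from below appears in [2]. Convex value functions, and their smoothing by a random shift, are familiar tools in online linear optimization [5], [6].

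Our comparison inequality (Lemma 2.4) is also of a known kind. It belongs with Hoeffding's convexity argument [7] and the symmetrization and contraction inequalities in [8]. Sharper comparisons under tail constraints are studied in [9], [10], and a version for bounded dependent variables is applied to bandits in [11], where it serves to derive concentration bounds. We prove the form that we need.

### B. Contributions and Organization

Our contribution is the route to the risk bound. We bound the instantaneous regret by a second difference of $g$, with step twice the estimation error. This bound has two useful properties.

1. Its integral over $z$ is at most a constant times the squared step. This would finish the proof if the estimation error were independent of $Z$. In general it is not, because $Z$ influences which arms are played.
2. It is convex in the step. This allows us to replace the estimation error by an average of i.i.d. variables that *are* independent of $Z$.

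Only the variance of that average has to be computed, and none of the three stages described above is needed.

Section II proves the risk theorem, [1, Theorem 3.2], whose proof is complete at the end of Section II-C. It then derives the regret theorem, [1, Theorem 3.1], and some extensions. Section III records a condensed proof of the positive results of [1] for discounted rewards. No result of [1] is assumed.

## II. Finite Horizon Risk and Regret

We work under the hypotheses of [1, Assumption 3.1].

*Assumption 2.1:* There are positive constants $b,\lambda,\underline u,\overline u$ such that, for every arm $\ell$:

a) $\Pr(|E_\ell^t|\ge x)\le be^{-\lambda x}$ for all $x\ge0$;

b) $\underline u\le|u_\ell|\le\overline u$.

Setting $x=0$ shows that $b\ge1$. Let $V=(U+\ln b)/(\lambda\underline u)$, where $U$ is exponential with mean one. Then, for every $\ell$ and $x\ge0$,

$$\Pr(|E_\ell^t/u_\ell|\ge x)\le\Pr(V\ge x), \tag{2}$$

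because the right-hand side equals $\min\{1,be^{-\lambda\underline ux}\}$. Our bounds are stated in terms of

$$v=\sqrt{\mathsf E[V^2]}=\frac{\sqrt{1+(1+\ln b)^2}}{\lambda\underline u}.$$

The policy is also that of [1].

**The policy GREEDY.** Start with $Y_0=0$. In period $t=1,2,\ldots$:

1) Play any arm $J_t$ that is best at $Y_{t-1}$.

2) Form the estimate $\displaystyle Y_t=\frac1t\sum_{s=1}^t\frac{X^s_{J_s}-\eta_{J_s}}{u_{J_s}}$.

The main result is the following form of [1, Theorem 3.2].

*Theorem 2.1 (Bayes Risk):* Let Assumption 2.1 hold, and let $Z$ have a density bounded by $A$. Then, for all $T\ge1$,

$$\mathrm{Risk}(T,\mathrm{GREEDY})\le2\overline u\,\mathsf E|Z|+64A\overline uv^2\ln T.$$

Moreover, there is a two-arm instance satisfying these hypotheses in which $\mathrm{Risk}(T,\Psi)\ge(\ln T)/\sqrt{2\pi}$ for all $T\ge1$ and all policies $\Psi$.

The same arguments give the three claims of [1, Theorem 3.1].

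*Theorem 2.2 (Regret):* Let Assumption 2.1 hold.

a) For all $z$ and $T\ge1$, $\ \mathrm{Regret}(z,T,\mathrm{GREEDY})\le2\overline u|z|+16\overline uv\sqrt T$.

b) There is a two-arm instance in which, for every policy $\Psi$ and $T\ge1$, some $z$ satisfies $\mathrm{Regret}(z,T,\Psi)\ge0.3\sqrt T$.

c) For each $z$, $\ \sup_T\mathrm{Regret}(z,T,\mathrm{GREEDY})<\infty$.

### A. Second Differences and the Instantaneous Regret

As a maximum of affine functions with slopes in $[-\overline u,\overline u]$, the function $g$ is convex and $\overline u$-Lipschitz. Define

$$\delta_z(x)=g(z+x)+g(z-x)-2g(z).$$

As a function of $x$, this is nonnegative, even, convex, $2\overline u$-Lipschitz, and zero at the origin.

*Lemma 2.3 (Second Differences):*

a) If arm $j$ is best at $z+w$, then $g(z)-L_j(z)\le\delta_z(2w)$.

b) For every $x$, $\ \int_{-\infty}^\infty\delta_z(x)\,dz\le2\overline ux^2$.

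*Proof:* a) We have $z=\frac23(z+w)+\frac13(z-2w)$ and $2g(z+w)=2L_j(z+w)=L_j(z)+L_j(z+2w)$. Since $g$ is convex and $L_j\le g$,

$$3g(z)\le2g(z+w)+g(z-2w)\le L_j(z)+g(z+2w)+g(z-2w).$$

Rearranging gives the claim.

b) We may take $x\ge0$. Let $k(z)=g(z+x)-g(z)$, so that $|k|\le\overline ux$ and $\delta_z(x)=k(z)-k(z-x)$. The integral telescopes:

$$\int_{-N}^N\delta_z(x)\,dz=\int_{N-x}^Nk(z)\,dz-\int_{-N-x}^{-N}k(z)\,dz\le2\overline ux^2.$$

Now let $N\to\infty$. ∎

### B. Comparison of the Estimator With an Independent Average

The estimate $Y_t$ can be formed under any policy, and by (1),

$$Y_t-Z=\frac{D_1+\cdots+D_t}{t},\qquad D_s=\frac{E^s_{J_s}}{u_{J_s}}.$$

Let $\xi=\pm2V$, with a fair sign independent of $V$. Take copies $\xi_1,\xi_2,\ldots$ of $\xi$, independent of one another and of everything else. Their average $\bar\xi_t=(\xi_1+\cdots+\xi_t)/t$ satisfies $\mathsf E[\bar\xi_t^{\,2}]=4v^2/t$.

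*Lemma 2.4 (Comparison):* Under any policy, for every convex Lipschitz function $f$, every $z$, and every $t\ge1$,

$$\mathsf E[f(Y_t-z)\mid Z=z]\le\mathsf Ef(\bar\xi_t).$$

*Proof:* We first show that a single normalized error $D=E_\ell^t/u_\ell$ satisfies

$$\mathsf Ef(D)\le\mathsf Ef(\xi) \tag{3}$$

for every such $f$. Both $D$ and $\xi$ have mean zero, so we may subtract a supporting line at the origin and assume that $f\ge0=f(0)$. Then $\phi(x)=f(x)+f(-x)$ is convex and nonnegative, with $\phi(0)=0$. It is therefore nondecreasing on $[0,\infty)$, and $\phi(x)\le\frac12\phi(2x)$. By (2),

$$\mathsf Ef(D)\le\mathsf E\phi(|D|)\le\mathsf E\phi(V)\le\tfrac12\mathsf E\phi(2V)=\mathsf Ef(\xi).$$

Now fix $Z=z$ and $s\le t$, and let

$$S=D_1+\cdots+D_{s-1}+\xi_{s+1}+\cdots+\xi_t.$$

Conditioning on $H_{s-1}$ and $\xi_{s+1},\ldots,\xi_t$ fixes both $S$ and the arm $J_s$. It does not change the distribution of $\xi_s$ or of the errors in period $s$. Applying (3) to $x\mapsto f((S+x)/t)$ and averaging, we get

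$$\mathsf Ef\Big(\frac{S+D_s}t\Big)\le\mathsf Ef\Big(\frac{S+\xi_s}t\Big).$$

Chaining these inequalities for $s=t,t-1,\ldots,1$ proves the lemma. ∎

### C. Bayes Risk Bounds: Proof of Theorem 2.1

Let $t\ge1$. Under GREEDY, arm $J_{t+1}$ is best at $Y_t$. Therefore

$$\mathsf E[R_{t+1}]\le\mathsf E\big[\delta_Z(2(Y_t-Z))\big]\le\mathsf E\big[\delta_Z(2\bar\xi_t)\big]\le A\,\mathsf E\!\int\delta_z(2\bar\xi_t)\,dz\le8A\overline u\,\mathsf E[\bar\xi_t^{\,2}]=\frac{32A\overline uv^2}t. \tag{4}$$

The first inequality is Lemma 2.3(a). The second is Lemma 2.4, applied for each $z$ to $f(x)=\delta_z(2x)$. The third holds because $\delta_z\ge0$ and $Z$ is independent of $\bar\xi_t$, with density at most $A$. The fourth is Lemma 2.3(b).

In the first period, $g-L_{J_1}$ is $2\overline u$-Lipschitz and vanishes at $0$, so $R_1\le2\overline u|Z|$. Since $1/t\le2\ln(1+1/t)$, we have $\sum_{t=1}^{T-1}1/t\le2\ln T$. Summing (4) gives the upper bound.

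For the lower bound, take $L_1(z)=z$, $L_2(z)=-z$, and standard normal errors. Let $Z$ be normal with mean zero and variance $\tau^2$. Assumption 2.1 holds, and the prior density is bounded.

Fix any policy. Given $Z$ and $H_{s-1}$, the variable $D_s$ is standard normal, so $D_1,D_2,\ldots$ are i.i.d. and independent of $Z$. The history $H_t$ determines, and is determined by, the observations $Z+D_1,\ldots,Z+D_t$. The usual normal updating formula then shows that

$$M_t=\mathsf E[Z\mid H_t]=\frac{t\tau^2}{1+t\tau^2}\,Y_t$$

is normal with mean zero and variance $\tau^2\big(1-\frac1{1+t\tau^2}\big)$, for all $t\ge0$.

The expected reward in period $t+1$ is $\mathsf E[u_{J_{t+1}}M_t]\le\mathsf E|M_t|$, whereas $g(Z)=|Z|$. Using $1-\sqrt{1-x}\ge x/2$, we obtain

$$\mathsf E[R_{t+1}]\ge\mathsf E|Z|-\mathsf E|M_t|=\tau\sqrt{\frac2\pi}\left(1-\sqrt{1-\frac1{1+t\tau^2}}\right)\ge\frac{\tau}{\sqrt{2\pi}\,(1+t\tau^2)}.$$

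The last expression decreases in $t$, so its sum over $t=0,\ldots,T-1$ is at least its integral over $[0,T]$. Thus

$$\mathrm{Risk}(T,\Psi)\ge\frac{\ln(1+T\tau^2)}{\tau\sqrt{2\pi}}. \tag{5}$$

Taking $\tau=1$ completes the proof. ∎

### D. Regret Bounds: Proof of Theorem 2.2

a) Fix $Z=z$. Lemma 2.3(a) gives $R_{t+1}\le4\overline u|Y_t-z|$. By Lemma 2.4, for $t\ge1$,

$$\mathsf E\big[|Y_t-z|\ \big|\ Z=z\big]\le\mathsf E|\bar\xi_t|\le2v/\sqrt t. \tag{6}$$

The claim follows from $R_1\le2\overline u|z|$ and $\sum_{t=1}^{T-1}t^{-1/2}\le2\sqrt T$.

b) Use the two arms of Section II-C. For a fixed policy, the function $z\mapsto\mathrm{Regret}(z,T,\Psi)$ does not depend on the prior. By (5) with $\tau=2/\sqrt T$, an average of this function is at least $\sqrt T\ln5/(2\sqrt{2\pi})>0.3\sqrt T$. Hence some value exceeds $0.3\sqrt T$.

c) Fix $Z=z$, and let $\gamma$ be the smallest positive value of $g(z)-L_\ell(z)$. If there is none, the regret is zero. Otherwise each $R_{t+1}$ is either zero or at least $\gamma$, so

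$$R_{t+1}\le(2R_{t+1}-\gamma)^+\le(8\overline u|Y_t-z|-\gamma)^+.$$

The last expression is a convex Lipschitz function of $Y_t-z$. By Lemma 2.4 and the inequality $(|x|-\gamma)^+\le x^4/\gamma^3$,

$$\mathsf E[R_{t+1}\mid Z=z]\le\frac{(8\overline u)^4}{\gamma^3}\,\mathsf E[\bar\xi_t^{\,4}]=\frac{(8\overline u)^4}{\gamma^3}\cdot\frac{t\,\mathsf E[\xi^4]+3t(t-1)(\mathsf E[\xi^2])^2}{t^4}.$$

Since $\mathsf E[\xi^4]=16\,\mathsf E[V^4]<\infty$, this is summable in $t$. ∎

### E. Heavy Tails, Infinitely Many Arms, and the Posterior Mean

The proofs of the $O(\log T)$ and $O(\sqrt T)$ upper bounds use the exponential tails only through (2) and $v<\infty$. Both bounds therefore hold, with the same formulas, whenever (2) is satisfied by *some* nonnegative square-integrable $V$. With finitely many arms, finite error variances suffice, since we can take $V=\max_\ell|E_\ell^1/u_\ell|$. This choice of $v$ may grow with $m$. If the errors share one distribution, the choice $V=|E_1^1|/\underline u$ keeps the bounds independent of $m$.

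The same two proofs never use the finiteness of the set of arms. They apply unchanged to the setting of [1, Section III-D], where there are infinitely many arms, the supremum defining $g$ is attained, and policies are measurable.

Finally, suppose that $\mathsf E|Z|<\infty$, and consider the policy that plays in period $t+1$ an arm that is best at the posterior mean $M_t=\mathsf E[Z\mid H_t]$. Lemma 2.4 holds under this policy too. Hence the chain (4) bounds $\mathsf E[g(Z)-L_K(Z)]$, where $K$ is an arm that is best at $Y_t$, whether or not $K$ is played. The arm actually played has conditional expected reward $g(M_t)\ge L_K(M_t)$. The same comparison applies in the first period, so the upper bound of Theorem 2.1 also holds for this policy.

## III. Infinite Horizon With Discounting

For completeness, we include Theorems 2.1–2.3 of [1]. The argument here is a condensed version of the original one, and we claim no new idea.

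Fix $\beta\in(0,1)$. A policy is *optimal* if it maximizes the expected future $\beta$-discounted reward after every history. Write $\sigma_t^2=\mathsf{Var}(Z\mid H_t)$ and $\overline u=\max_\ell|u_\ell|$.

*Theorem 3.1 (Complete Learning and Eventual Agreement):* Suppose that $Z$ is continuous, that $Z$ and the errors have finite variances, and that $u_1,\ldots,u_m$ are nonzero and distinct. The following hold almost surely.

a) Under any policy, $M_t\to Z$ and $\sigma_t\to0$.

b) Under an optimal policy, $g(M_t)-L_{J_{t+1}}(M_t)\le\beta\overline u\sigma_t/(1-\beta)$. In particular, $J_{t+1}$ is best at $M_t$ whenever the gap between the two largest values of $L_\ell(M_t)$ exceeds this bound.

c) Under an optimal policy, and under the posterior-mean policy of Section II-E, $J_{t+1}$ is the unique best arm at both $Z$ and $M_t$ for all large $t$.

*Proof:* a) Inequality (6) holds with $V=\max_\ell|E_\ell^1/u_\ell|$, so $Y_t\to Z$ in mean. Thus $Z$ is almost surely a function of the entire history. The martingale convergence theorem gives $\mathsf E[Z\mid H_t]\to Z$ and $\mathsf E[Z^2\mid H_t]\to Z^2$.

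b) An optimal policy does at least as well as playing forever an arm that is best at $M_t$, and no arm has mean reward above $g(Z)$. Hence

$$\frac{g(M_t)}{1-\beta}\le L_{J_{t+1}}(M_t)+\frac\beta{1-\beta}\,\mathsf E[g(Z)\mid H_t].$$

Now use $\mathsf E[g(Z)\mid H_t]\le g(M_t)+\overline u\sigma_t$.

c) Both policies satisfy the inequality in (b), so

$$R_{t+1}\le2\overline u|Z-M_t|+\frac{\beta\overline u\sigma_t}{1-\beta}\to0.$$

Along each sample path, $R_{t+1}$ takes at most $m$ values, so it is eventually zero. The lines $L_\ell$ have finitely many crossing points, which $Z$ avoids almost surely. One arm is therefore uniquely best on a neighborhood of $Z$, and $M_t$ eventually stays in that neighborhood. ∎

## IV. Discussion and Future Research

The logarithmic risk bound rests on two facts. A second difference of a Lipschitz convex function has an integral that is at most quadratic in the step, and an average of $t$ independent errors has variance of order $1/t$. Convexity allows the two to be combined despite adaptive sampling. The number of arms plays no role, because only the convexity and the Lipschitz constant of $g$ are used.

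Condition (2) with $v<\infty$ is stronger than a uniform bound on the variances of the normalized errors. We do not know whether such a variance bound alone gives logarithmic risk for GREEDY with a constant independent of $m$.
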